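# Investments in Wind and Flexible Energy under Start-up Costs: The Role of Serial Correlation

Claude

*Autonomous unpublished manuscript*

A subsidy for wind energy can raise a utility firm's investment in flexible gas-fired plants. Kök, Shang and Yücel (2020) prove this complementarity when flexible plants switch on and off at no cost. We ask whether it survives start-up costs, and find that the answer depends on serial correlation. We consider portfolios that contain an inflexible source, and Gaussian demand and wind with constant variances and a constant nonpositive correlation. If wind is at least as persistent as demand, wind and flexible capacity are complements under every submodular commitment cost. Seasonal means are allowed when flexible capacity covers the seasonal swing. The persistence condition is sharp for stationary first-order autoregressions that are observed before commitment, with positive operating costs, a high shortage penalty and a mild condition on the means. There, complementarity holds for all investment costs if and only if the autoregressive coefficient of wind is at least that of demand. Otherwise, a wind subsidy can remove the flexible source altogether. The main tool extends Slepian's inequality to sequential decisions: it determines exactly when one Gaussian process is less costly than another in every submodular sequential decision problem.

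---

## 1 Introduction

Natural gas is often described as a partner of wind energy, because gas-fired plants can run when the wind does not blow. Kök, Shang and Yücel (2020), henceforth KSY, give this view an analytical basis. In their model, a utility firm invests in an inflexible, a renewable and a flexible source. Under two conditions on the distribution of demand and wind, a subsidy for either the renewable or the flexible source raises the investment in both.

KSY allow demand and wind to be serially correlated, but serial correlation has no effect in their model. Flexible output changes at no cost, so only the one-period distributions matter. A hundred short lulls in the wind cost as much as one long lull of the same total length. Real plants pay for each start, and KSY examine this friction numerically in a case study of Texas. This leads to the following questions. When starts are costly, does wind still complement flexible capacity? Which property of the two time series decides the answer?

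We add a commitment decision to the KSY model. In each period, the firm chooses how much flexible capacity to keep online, using the information it has at that time. The resulting stochastic unit commitment problem need not be solved. Instead, we compare its value across different net loads, where net load is demand less wind output.

Wind investment has two effects. It widens the distribution of net load, which is the effect behind the KSY result. It also pulls the time pattern of net load toward that of wind. If wind is more persistent than demand, periods of high net load become more clustered and easier to foresee. A flexible plant then gains against both of its competitors, the inflexible source and unserved load. If wind is less persistent, it loses against both.

To prove this, we order Gaussian processes by the variances of their forecasts. This order is necessary and sufficient for a lower optimal cost in every submodular sequential decision problem (Proposition 2). We use it for Gaussian demand and wind with nonpositive correlation, and for portfolios that contain the inflexible source. Persistent wind complements flexible capacity for all submodular commitment costs, provided that flexible capacity covers any seasonal swing (Proposition 3). For first-order autoregressions, under the conditions of Section 5.3, the persistence condition is also necessary (Proposition 4). In that setting it also determines whether wind investment improves or harms reliability, whereas it has no such effect in KSY (Corollary 1).

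Two further results show the extent of the reversal. If demand is constant over the horizon, known at its start and independent of wind, the first units of fluctuating wind displace flexible capacity under any positive start-up cost (Proposition 5). On the other hand, in the Gaussian model with constant means, an explicit inequality rules out a local reversal whatever the serial correlation (Proposition 6).

Section 2 discusses earlier work, and Section 3 presents the model. Sections 4 and 5 derive the optimal portfolio and the interaction between sources. Section 6 varies the assumptions, and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature Review

The closest work is KSY, which proves a complementarity that Chao (2011) observed in simulations. Green and Léautier (2015) derive the response of the generation mix to renewable entry. Peng, Wu and Souza (2024) add storage and study which resources are substitutes or complements. Wu and Kapuscinski (2013) study the cost of balancing intermittent generation, and Cullen and Reynolds (2017) compute the effect of start-up costs on wind investment. We are not aware of an earlier theorem that signs the interaction between wind and flexible capacity under start-up costs.

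Slicing load into horizontal layers is the classical screening-curve method. Batlle and Rodilla (2013) and Staffell and Green (2016) add start-up costs to it for given load profiles, and Lu et al. (2013) use layers for online generator scheduling. Our Proposition 1 is a stochastic form of this idea, based on the extension of Lovász (1983).

Slepian (1962) compares Gaussian vectors with equal variances and ordered covariances. The same condition characterizes their supermodular order (see Müller and Scarsini 2000). Arlotto and Scarsini (2009) treat other cones of Hessians, including the one that leads to copositive covariance differences. These results involve no decisions. Lehmann (1988) compares information for a single monotone decision, and a recent preprint (arXiv:2612.24152) gives first-order sensitivities of Gaussian multiperiod problems. Our Proposition 2 varies dependence and information together, over many decisions. Its proof uses martingale forecasts as in Heath and Jackson (1994), and an interpolation through nested expectations in the manner of Guerra (2003).

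## 3 Model

There are $N$ periods. Demand $\Xi_n$ and wind availability $\Theta_n$ are integrable. With wind capacity $k$, net load is $L_n(k)=\Xi_n-k\Theta_n$. The firm first buys capacities $k_I,k_R,k_F\ge0$ of the inflexible, renewable and flexible sources. The last two have unit costs $\alpha_R,\alpha_F>0$. As in KSY, the inflexible source always runs at capacity. We write $\bar\alpha_I$ for its investment and generation cost over the horizon.

In period $n$, the firm has information $\mathcal F_n$, where $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N$, and commits capacity $y_n\in[0,k_F]$. It then serves net load above $k_I$, up to $y_n$, at unit cost $c_F\ge 0$. Unserved load costs $r>c_F$, and surplus is curtailed for free. Let $v=r-c_F$, and let $\mathcal F_{N+1}$ denote full information.

Keeping one unit online during a set $S$ of periods costs $\kappa(S)\ge0$, where $\kappa(\emptyset)=0$ and $\kappa$ is submodular. A schedule $y$ costs $\hat\kappa(y)=\int_0^\infty\kappa(\{n:y_n>x\})\,dx$. This function is convex and positively homogeneous (Lovász 1983). The leading example has a no-load cost $c_0\ge0$ and a start-up cost $s\ge0$:

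$$\hat\kappa(y)=\sum_{n=1}^N\big[c_0y_n+s(y_n-y_{n-1})^+\big],\qquad y_0=0. \tag{1}$$

The firm minimizes

$$\Pi=\bar\alpha_Ik_I+\alpha_Rk_R+\alpha_Fk_F+\inf_yE\Big[\hat\kappa(y)+\sum_n\big(c_F(L_n-k_I)^++v(L_n-k_I-y_n)^+\big)\Big], \tag{2}$$

where $L_n=L_n(k_R)$ and $y$ is adapted. The function $\Pi$ is jointly convex in the capacities. Setting $\kappa=0$ gives the KSY model. Ties are broken in favor of the smallest $k_R$ and then the smallest $k_F$.

We call the renewable and flexible sources *complements* if lowering $\alpha_R$ does not reduce $k_F^*$ and lowering $\alpha_F$ does not reduce $k_R^*$, whenever $k_I^*>0$ before and after the change. The terms "increasing" and "decreasing" are meant weakly. For a vector $u$, let $\operatorname{osc}(u)=\max_nu_n-\min_nu_n$.

## 4 Optimal Capacity Investments

Fix the wind capacity $k$. The layer of load at height $x$ needs service in the periods $A_x=\{n:L_n(k)>x\}$. Let $G(x)=E|A_x|$. A *policy* is a random set $S$ of periods with $\{n\in S\}\in\mathcal F_n$ for each $n$. Define

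$$C(x)=\inf_SE\big[\kappa(S)+c_F|S\cap A_x|+r|A_x\setminus S|\big],\qquad B(x)=\sup_SE\big[v|S\cap A_x|-\kappa(S)\big]. \tag{3}$$

Here $C(x)$ is the operating cost of the layer when a flexible unit is assigned to it. The saving relative to leaving the layer unserved is $B(x)=rG(x)-C(x)$. Both functions are decreasing in $x$ and increasing in the net-load path.

Both vanish as $x\to\infty$. As $x\to-\infty$, they tend to $\bar C=\min_S\{\kappa(S)+c_F|S|+r(N-|S|)\}$ and $rN-\bar C$, respectively. Throughout, we consider costs that satisfy

$$0<\bar\alpha_I-\alpha_F<\bar C,\qquad 0<\alpha_F<rN-\bar C. \tag{4}$$

The following quantities are then finite:

$$K_1(k)=\sup\{x:C(x)\ge\bar\alpha_I-\alpha_F\},\quad K_2(k)=\inf\{x:B(x)\le\alpha_F\},\quad W(k)=K_2(k)-K_1(k).$$

**Proposition 1.** *The total cost is*

$$\Pi=\alpha_Rk_R+\Big[(\bar\alpha_I-\alpha_F)k_I+\int_{k_I}^\infty C\Big]+\Big[\alpha_F(k_I+k_F)+\int_{k_I+k_F}^\infty B\Big]. \tag{5}$$

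*If $k_I^*>0$, then $k_F^*=W(k_R^*)^+$. If also $k_F^*>0$, then $k_I^*=K_1(k_R^*)$.*

Thus the flexible source occupies a band of layers. Below $K_1$ the inflexible source is cheaper, and above $K_2$ shortage is cheaper. The question is how the width $W$ responds to wind.

We also need bounds on the cost of changing a layer's service requirement. Write $C[A]$ and $B[A]$ for (3) with a random set $A$ in place of $A_x$. Let $\bar\kappa=\max_n\kappa(\{n\})$, which equals $c_0+s$ under (1).

**Lemma 1.** *Let $A$ and $A'$ be adapted, and put $p^+=E|A'\setminus A|$ and $p^-=E|A\setminus A'|$. Then*

$$C[A']-C[A]\le(c_F+\bar\kappa)p^+-c_Fp^-,\qquad B[A']-B[A]\ge(v-\bar\kappa)p^+-vp^-.$$

## 5 Interaction Between Energy Sources

### 5.1 Comparing Gaussian Processes

Let $Z\in\mathbb R^N$ be a centered Gaussian vector whose filtration $(\mathcal F_n)$ is generated by variables that are jointly Gaussian with $Z$. Let $Z'$ and $(\mathcal F'_n)$ be another such pair. We say that $Z'$ is *at least as persistent* as $Z$, written $Z'\succeq Z$, if $\operatorname{Var}Z'_n=\operatorname{Var}Z_n$ for all $n$ and

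$$\operatorname{Var}E[a\cdot Z'\mid\mathcal F'_n]\ \ge\ \operatorname{Var}E[a\cdot Z\mid\mathcal F_n]\qquad\text{for all }a\in\mathbb R^N_+,\ n\le N+1. \tag{6}$$

For $n=N+1$, this is Slepian's condition that all covariances are larger. For $n\le N$, it says that the forecast of every nonnegative weighted total explains more variance.

A *submodular problem* consists of finite sets $\mathcal Y_1,\dots,\mathcal Y_N\subset\mathbb R$ and a cost $F(z,y)$ that is Lipschitz in $z$ and submodular on $\mathbb R^N\times\prod_n\mathcal Y_n$. Its value is $\inf_yE\,F(Z,y)$, taken over adapted $y$.

**Proposition 2.** *Every submodular problem has a weakly lower value under $Z'$ than under $Z$ if and only if $Z'\succeq Z$.*

Slepian's condition alone is not enough. For example, raising the correlation of two standard normal variables from $-0.9$ to $0$ destroys the firm's ability to predict the second from the first. Condition (6) identifies how much predictability must be retained.

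### 5.2 Persistent Wind

KSY fit a Gaussian process with additive trend and seasonality to their data. We use the same form:

$$\Xi_n=m_n+\sigma_\Xi X_n,\qquad\Theta_n=\mu_n-\sigma_\Theta Y_n. \tag{7}$$

Here $\sigma_\Xi,\sigma_\Theta>0$, and $X_n$ and $Y_n$ are standard normal with correlation $\rho\in[0,1)$. Demand and wind therefore have correlation $-\rho\le0$. The processes $X$ and $Y$ and the variables generating the filtration are jointly Gaussian. As in their fitted model, availability is not confined to $[0,1]$.

Write $L(k)=\ell(k)+\sigma(k)Z(k)$, where

$$\ell(k)=m-k\mu,\qquad\sigma(k)^2=\sigma_\Xi^2+2\rho\sigma_\Xi\sigma_\Theta k+\sigma_\Theta^2k^2.$$

Each $Z_n(k)$ is standard normal, and $\sigma$ is strictly increasing and strictly convex.

**Assumption 1.** *For every $n\le N+1$ and $a\in\mathbb R^N_+$, the forecasts $\hat x=E[a\cdot X\mid\mathcal F_n]$ and $\hat y=E[a\cdot Y\mid\mathcal F_n]$ satisfy*

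$$\operatorname{Var}\hat x\le\operatorname{Var}\hat y,\qquad\rho\operatorname{Var}\hat x\le\operatorname{Cov}(\hat x,\hat y)\le\rho\operatorname{Var}\hat y.$$

If demand and wind are independent and forecast from independent information, the assumption says just that $Y\succeq X$.

**Lemma 2.** *Let $k<k'$. Under Assumption 1, $Z(k')\succeq Z(k)$. If all inequalities in Assumption 1 are reversed, $Z(k)\succeq Z(k')$.*

We define the *seasonal swing* $\omega$ as follows. If $\mu_n$ is constant, $\omega=\operatorname{osc}(m)$. Otherwise, $\omega$ is the larger of $\operatorname{osc}(m)$ and $\operatorname{osc}\big(m+\frac{\sigma_\Xi}{\rho\sigma_\Theta}\mu\big)$, and it is infinite if $\rho=0$.

**Proposition 3.** *Consider model (7) with any submodular $\kappa$.*

*(i) Let $k<k'$ and $\lambda=\sigma(k')/\sigma(k)$. If $Z(k')\succeq Z(k)$, then*

$$W(k')\ge\lambda W(k)-\operatorname{osc}\big(\ell(k')-\lambda\ell(k)\big).$$

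*If $Z(k)\succeq Z(k')$, then $W(k')\le\lambda W(k)+\operatorname{osc}\big(\ell(k')-\lambda\ell(k)\big)$.*

*(ii) Suppose that Assumption 1 holds and that $W(0)^+\ge\omega$ before the subsidy. Then $W^+$ is increasing, and the renewable and flexible sources are complements.*

With constant means, $\omega=0$ and the condition on $W(0)$ holds automatically. Without commitment costs, $W$ is then proportional to $\sigma(k)$. Part (i) shows that with commitment costs, flexible capacity grows at least this fast when wind is more persistent than demand. It grows at most this fast when wind is less persistent.

### 5.3 Autoregressive Demand and Wind

Now let the means be constants $m$ and $\mu$. Let $(X_n,Y_n)_{n\in\mathbb Z}$ be a stationary vector autoregression of order one with coefficient matrix $\operatorname{diag}(\phi_\Xi,\phi_\Theta)$, where $\phi_\Xi,\phi_\Theta\in[0,1)$. In period $n$, the firm has observed both series up to period $n+h$, for a fixed integer $h$.

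**Lemma 3.** *For every $h$, Assumption 1 holds if $\phi_\Theta\ge\phi_\Xi$. It holds with all inequalities reversed if $\phi_\Theta\le\phi_\Xi$.*

**Proposition 4.** *In the autoregressive model, let $N\ge2$, $h\ge0$, $m>0$ and $\mu\ge\sigma_\Theta$. Let the commitment cost be (1), with $c_0,s,c_F>0$ and $v>c_0+s$.*

*(i) The renewable and flexible sources are complements for all $(\bar\alpha_I,\alpha_R,\alpha_F)$ if and only if $\phi_\Theta\ge\phi_\Xi$.*

*(ii) If $\phi_\Theta<\phi_\Xi$, then for every $k\in(0,m/\mu)$ there are investment costs and a renewable subsidy with the following effect. Before the subsidy, the firm owns both conventional sources and no wind. After it, the firm owns the inflexible source, $k$ units of wind and no flexible capacity.*

The threshold does not depend on the size of the start-up cost. Moreover, the one-period distributions do not determine the autoregressive coefficients. They satisfy the KSY conditions in both cases, being bivariate normal with nonpositive correlation. Hence no condition on these distributions alone can separate the two cases.

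KSY also show that the expected number of loss-of-load periods equals $\alpha_F/(r-c_F)$, whatever the wind investment. This invariance fails under start-up costs.

**Corollary 1.** *In the setting of Proposition 4, consider the optimal portfolios with $k_I^*,k_F^*>0$ as $\alpha_R$ varies. The expected number of loss-of-load periods is strictly decreasing in $k_R^*$ if $\phi_\Theta>\phi_\Xi$, and strictly increasing if $\phi_\Theta<\phi_\Xi$.*

## 6 Discussion of Modeling Assumptions

### 6.1 General Distributions

Proposition 4(ii) selects the investment costs. If demand is perfectly persistent, a reversal occurs without this freedom and without normality.

**Proposition 5.** *Let $\Xi_n=\Xi$ for all $n$, where $\Xi$ is known at the start of operations and is independent of wind and all other information. Suppose that $\Xi$ has a continuous positive density on an open interval that carries all of its mass. Let $\Theta_n\in[0,1]$ and $P(\Theta_1=\dots=\Theta_N)<1$. Under (1) with any $s>0$, if $W(0)>0$, then $W$ is strictly decreasing near $k=0$.*

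Suppose instead that wind is also constant over the horizon and observed at the start. The model then reduces to that of KSY with generation cost $c_F+c_0+s/N$. Their result gives complementarity when $\Xi$ is log-concave and wind has a density. The two cases can have identical one-period distributions.

### 6.2 Arbitrary Serial Correlation

Assumption 1 may fail in practice, because demand is highly predictable. The next result gives a test that needs no information on serial correlation.

Let $\gamma(k)=(\rho\sigma_\Xi+k\sigma_\Theta)/\sigma(k)$, which is minus the correlation between wind and net load. For $q\ge1$, let $e(q)$ be the expectile that solves $q\,E(\zeta-e)^+=E(e-\zeta)^+$, where $\zeta$ is standard normal.

**Proposition 6.** *Consider model (7) with constant means. Suppose that $\Xi_n$ and $\Theta_n$ are $\mathcal F_n$-measurable, $c_F>0$ and $v>\bar\kappa$. If*

$$\frac{W(k)}{\sigma(k)}\cdot\frac{\gamma(k)}{\sqrt{1-\gamma(k)^2}}>e\Big(1+\frac{\bar\kappa}{c_F}\Big)+e\Big(\frac v{v-\bar\kappa}\Big),$$

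*then $W(k+\delta)>W(k)$ for all sufficiently small $\delta>0$.*

For example, let $\bar\kappa\le9c_F$ and $v\ge11\bar\kappa$. The right-hand side is then below $0.95$. If flexible capacity is three standard deviations of net load, the test is passed once $\gamma\ge0.31$. In this model, reversals therefore require a narrow flexible band, a weak correlation between wind and net load, or expensive commitment.

### 6.3 Other Operating Constraints

Proposition 1 relies on a single flexible technology whose costs separate across layers. We do not treat ramp limits, minimum up and down times, or several flexible technologies. Our results therefore cover one of the frictions in the KSY case study, not their full dispatch model.

## 7 Conclusion

Under start-up costs, the interaction between wind and flexible capacity depends on the order in which net loads occur. In the Gaussian model, wind that is at least as persistent as demand remains a complement of flexible capacity, provided that the inflexible source stays in the portfolio and flexible capacity covers the seasonal swing. Less persistent wind can be a substitute and can reduce reliability. Two wind sites with the same output distribution may thus have opposite effects on gas investment. An assessment of a subsidy should either compare the persistence of the two series or check a margin such as the one in Proposition 6.

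## References

Ahlswede, R., D. E. Daykin. 1978. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* **43** 183–185.

Arlotto, A., M. Scarsini. 2009. Hessian orders and multinormal distributions. *J. Multivariate Anal.* **100** 2324–2330.

Batlle, C., P. Rodilla. 2013. An enhanced screening curves method for considering thermal cycling operation costs in generation expansion planning. *IEEE Trans. Power Systems* **28**(4).

Chao, H. 2011. Efficient pricing and investment in electricity markets with intermittent resources. *Energy Policy* **39**(7) 3945–3953.

Cullen, J. A., S. S. Reynolds. 2017. Market dynamics and investment in the electricity sector. University of Arizona Economics Working Paper 17-05.

Green, R. J., T.-O. Léautier. 2015. Do costs fall faster than revenues? Dynamics of renewables entry into electricity markets. TSE Working Paper 591.

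Guerra, F. 2003. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* **233** 1–12.

Heath, D. C., P. L. Jackson. 1994. Modeling the evolution of demand forecasts with application to safety stock analysis in production/distribution systems. *IIE Trans.* **26**(3) 17–30.

Kök, A. G., K. Shang, Ş. Yücel. 2020. Investments in renewable and conventional energy: The role of operational flexibility. *Manufacturing Service Oper. Management* **22**(5).

Lehmann, E. L. 1988. Comparing location experiments. *Ann. Statist.* **16** 521–533.

Lovász, L. 1983. Submodular functions and convexity. *Mathematical Programming: The State of the Art*. Springer, 235–257.

Lu, L., J. Tu, C.-K. Chau, M. Chen, X. Lin. 2013. Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. *Proc. ACM SIGMETRICS*.

Müller, A., M. Scarsini. 2000. Some remarks on the supermodular order. *J. Multivariate Anal.* **73** 107–119.

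Peng, X., O. Q. Wu, G. C. Souza. 2024. Renewable, flexible, and storage capacities: Friends or foes? *Manufacturing Service Oper. Management* **26**(5) 1730–1749.

Sensitivity of multiperiod optimization in the adapted Bures–Wasserstein space. 2026. Preprint, arXiv:2612.24152.

Slepian, D. 1962. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.

Staffell, I., R. Green. 2016. Is there still merit in the merit order stack? The impact of dynamic constraints on optimal plant mix. *IEEE Trans. Power Systems* **31**(1).

Wu, O. Q., R. Kapuscinski. 2013. Curtailing intermittent generation in electrical systems. *Manufacturing Service Oper. Management* **15**(4) 578–595.

## Appendix: Proofs

We call the problem with $k_I\in\mathbb R$ the *relaxed problem*. Let $V(k)$ be the minimum of $\Pi-\alpha_Rk$ over $k_I\in\mathbb R$ and $k_F\ge0$ when $k_R=k$. It is convex and Lipschitz. By convexity of $\Pi$, an optimal portfolio with $k_I^*>0$ also solves the relaxed problem. It also obeys the tie-breaking rule there, because a small step from it toward any other relaxed solution is feasible and optimal.

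**Proof of Proposition 1.** The expected operating cost of a schedule $y$ is $r\int_{k_I}^\infty G$ minus the saving

$$E\Big[v\sum_n\min\{y_n,(L_n-k_I)^+\}-\hat\kappa(y)\Big].$$

With $S_x=\{n:k_I+y_n>x\}$, the saving equals $\int_{k_I}^{k_I+k_F}E[v|S_x\cap A_x|-\kappa(S_x)]\,dx$. It is therefore at most $\int_{k_I}^{k_I+k_F}B$.

Conversely, fix an integer $M$, and put $\eta=k_F/M$ and $x_j=k_I+j\eta$ for $j=1,\dots,M$. Choose a policy $S_j$ within $\epsilon$ of optimal for $B(x_j)$, and let $y=\eta\sum_j\mathbf 1_{S_j}$. Convexity and homogeneity give $\hat\kappa(y)\le\eta\sum_j\kappa(S_j)$. Also,

$$\min\{y_n,(L_n-k_I)^+\}\ge\eta\,|\{j:n\in S_j\cap A_{x_j}\}|.$$

The saving is thus at least $\eta\sum_jB(x_j)-\epsilon k_F$. Since $B$ is monotone, letting $M\to\infty$ and $\epsilon\to0$ shows that the supremum is $\int_{k_I}^{k_I+k_F}B$. Substituting $rG=B+C$ gives (5).

The two brackets in (5) are convex functions of $x_1=k_I$ and $x_2=k_I+k_F$. The largest minimizer of the first is $K_1$, and the smallest minimizer of the second is $K_2$. If $K_1<K_2$, this pair is the relaxed solution with the smallest $k_F$. If $K_1\ge K_2$, replacing both $x_1$ and $x_2$ by the point of $[x_1,x_2]$ nearest to $K_1$ increases neither bracket. Hence $k_F=0$ is optimal. $\square$

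**Proof of Lemma 1.** Given a policy $S$ for $A$, use $S\cup(A'\setminus A)$ for $A'$. By submodularity, this adds at most $\bar\kappa|A'\setminus A|$ to the commitment cost. Each period in $A'\setminus A$ adds $c_F$ to the objective of $C$ and $v$ to that of $B$. Each period in $A\setminus A'$ removes at least $c_F$ from the former and at most $v$ from the latter. The contributions of periods in $A\cap A'$ are unchanged. $\square$

**Proof of Proposition 2.** *Necessity.* The costs $\pm|z_n|$ force equal variances. The submodular costs $|z_i-z_j|$ then force ordered covariances, which gives (6) for $n=N+1$. For $a\ge0$ and $y_n\in\{0,1\}$, the cost $-y_n\,a\cdot z$ is submodular. Its value is $-(\operatorname{Var}E[a\cdot Z\mid\mathcal F_n]/2\pi)^{1/2}$, which gives (6) for $n\le N$.

*Sufficiency.* Mollifying $F$ in $z$ preserves submodularity and changes $F$ by a uniformly small amount. We may therefore assume that $F$ is smooth, with bounded derivatives of every positive order.

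*Step 1: Dynamic programming.* Let $M_n=E[Z\mid\mathcal F_n]$ and $\Gamma_n=\operatorname{Cov}M_n$, with $M_0=0$. The increment $\Delta_n=M_n-M_{n-1}$ is Gaussian, has covariance $\Gamma_n-\Gamma_{n-1}$ and is independent of $\mathcal F_{n-1}$. By backward induction, the value is $E\,J_1(\Delta_1)$, where $J_{N+1}=F$ and

$$U_n(z,y_1,\dots,y_n)=E\,J_{n+1}(z+\Delta_{n+1},y_1,\dots,y_n),\qquad J_n=\min_{y_n}U_n.$$

*Step 2: Smoothing.* For $\beta>0$, replace each minimum by

$$J_n=-\beta^{-1}\log\sum_{y_n}e^{-\beta U_n}.$$

This changes the value by at most $\beta^{-1}\sum_n\log|\mathcal Y_n|$, so it suffices to compare the smoothed values.

All $U_n$ and $J_n$ are smooth in $z$, with bounded derivatives of positive order. They are also submodular. Indeed, expectation over translations preserves submodularity, and summing out a variable preserves log-supermodularity. The latter fact follows from the four functions theorem of Ahlswede and Daykin (1978): if nonnegative functions on a finite distributive lattice satisfy $f_1(y)f_2(y')\le f_3(y\vee y')f_4(y\wedge y')$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

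Let $p_n(y)$ be the probability distribution on $\mathcal Y_n$ proportional to $e^{-\beta U_n}$. Differentiating twice in $z$ gives

$$\nabla^2J_n=\sum_yp_n(y)\nabla^2U_n(y)-\beta\sum_{y<y'}p_n(y)p_n(y')\,d_{yy'}d_{yy'}^{\top}, \tag{A.1}$$

where $d_{yy'}=\nabla U_n(y)-\nabla U_n(y')$. By submodularity, $d_{yy'}\ge0$.

*Step 3: Interpolation.* Let $D_n=\Gamma'_n-\Gamma_n$, so that $D_0=0$. For $\tau\in[0,1]$, run the smoothed recursion with increments $\sqrt{1-\tau}\,\Delta_n+\sqrt\tau\,\Delta'_n$, taking the two processes to be independent. Call its value $\varphi(\tau)$. Let $H_n$ be the expectation of $\nabla^2J_n(M_n,y_1,\dots,y_{n-1})$, where $M_n$ now sums the interpolated increments and each $y_j$ is drawn from $p_j$. Gaussian integration by parts gives

$$\partial_\tau U_{n-1}=E\,\partial_\tau J_n+\tfrac12\operatorname{tr}\big[(D_n-D_{n-1})E\nabla^2J_n\big],\qquad\partial_\tau J_n=\sum_yp_n(y)\,\partial_\tau U_n(y),$$

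with $U_0(0)=\varphi(\tau)$ and $\partial_\tau J_{N+1}=0$. Iterating and then summing by parts,

$$2\varphi'(\tau)=\sum_{n=1}^{N+1}\operatorname{tr}[(D_n-D_{n-1})H_n]=\sum_{n=1}^N\operatorname{tr}[D_n(H_n-H_{n+1})]+\operatorname{tr}[D_{N+1}H_{N+1}].$$

Since $\nabla^2U_n=E\nabla^2J_{n+1}$, equation (A.1) shows that $H_n-H_{n+1}$ is minus a nonnegative mixture of matrices $dd^\top$ with $d\ge0$. Condition (6) says that $d^\top D_nd\ge0$ for such $d$. Each of the first $N$ terms is therefore nonpositive.

The matrix $D_{N+1}$ has zero diagonal. Applying (6) to sums of two unit vectors shows that its other entries are nonnegative. The off-diagonal entries of $H_{N+1}=E\nabla^2F$ are nonpositive, so the last term is also nonpositive. Hence $\varphi(1)\le\varphi(0)$. $\square$

**Proof of Lemma 2.** Put $b=k\sigma_\Theta/\sigma_\Xi$, $P=\operatorname{Var}\hat x$, $Q=\operatorname{Var}\hat y$ and $H=\operatorname{Cov}(\hat x,\hat y)$. The variance of $E[a\cdot Z(k)\mid\mathcal F_n]$ is

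$$\frac{P+2bH+b^2Q}{1+2\rho b+b^2}.$$

Its derivative in $b$ has the sign of $(H-\rho P)+b(Q-P)+b^2(\rho Q-H)$. Assumption 1 makes all three terms nonnegative, and its reverse makes them nonpositive. $\square$

**Proof of Proposition 3.** (i) Replace each indicator $\mathbf 1\{L_n>x\}$ in $B(x)$ by $\chi(L_n-x)$, where $\chi(t)=\min\{t^+/\epsilon,1\}$. Then $-B(x)$ becomes the value of a submodular problem with $\mathcal Y_n=\{0,1\}$. The error is at most $v\sum_nP(x<L_n\le x+\epsilon)$, which vanishes as $\epsilon\to0$. By Proposition 2, replacing the standardized net load by a more persistent one raises $B$. It leaves $G$ unchanged, so it lowers $C$.

Let $u=\ell(k')-\lambda\ell(k)$, and define

$$\tilde L=\ell(k')+\sigma(k')Z(k)=\lambda L(k)+u.$$

We use subscripts to indicate the net load. If $Z(k')\succeq Z(k)$, the preceding paragraph and monotonicity in the load path give

$$B_{k'}(\lambda x+\min u)\ge B_{\tilde L}(\lambda x+\min u)\ge B_k(x),$$

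$$C_{k'}(\lambda x+\max u)\le C_{\tilde L}(\lambda x+\max u)\le C_k(x).$$

The first line, applied to all $x<K_2(k)$, yields $K_2(k')\ge\lambda K_2(k)+\min u$. The second, applied to all $x>K_1(k)$, yields $K_1(k')\le\lambda K_1(k)+\max u$. Subtracting proves the first claim. If $Z(k)\succeq Z(k')$, the same argument applies with the comparisons reversed and with $\min u$ and $\max u$ exchanged.

(ii) We have $u=-(\lambda-1)(m+\theta\mu)$, where $\theta=(k'-\lambda k)/(\lambda-1)$. Since $k/\sigma(k)$ is increasing, $\theta\ge0$. If $\rho>0$, convexity of $\sigma$ gives

$$\theta\le\frac{\sigma(k)}{\dot\sigma(k)}-k=\frac{\sigma_\Xi(\sigma_\Xi+\rho k\sigma_\Theta)}{\sigma_\Theta(\rho\sigma_\Xi+k\sigma_\Theta)}\le\frac{\sigma_\Xi}{\rho\sigma_\Theta},$$

where $\dot\sigma$ is the derivative of $\sigma$. The function $\operatorname{osc}(m+\theta\mu)$ is convex in $\theta$, and it is constant if $\mu$ is constant. Thus $\operatorname{osc}(u)\le(\lambda-1)\omega$. Lemma 2 and part (i) now give

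$$W(k')-\omega\ge\lambda\,(W(k)-\omega)\qquad\text{for all }k<k'.$$

If $\omega=0$, this shows that $W^+$ is increasing. If $\omega>0$, taking $k=0$ shows that $W\ge\omega$ everywhere, and then that $W$ is increasing.

Lowering $\alpha_R$ raises $k_R^*$ by revealed preference. By Proposition 1, it therefore raises $k_F^*$.

Next, lower $\alpha_F$ to $\alpha_F'$. This raises $W(0)$, so $W^+$ is increasing in $k$ for every cost $\alpha\in[\alpha_F',\alpha_F]$. The function $V(k;\alpha)$ is concave in $\alpha$, with supergradient $W(k;\alpha)^+$. Hence

$$V(k;\alpha_F)-V(k;\alpha'_F)=\int_{\alpha_F'}^{\alpha_F}W(k;\alpha)^+d\alpha$$

is increasing in $k$. Suppose that the subsidy lowered the optimal wind capacity from $k$ to $k'<k$. Then

$$V(k';\alpha_F)-V(k;\alpha_F)\le V(k';\alpha'_F)-V(k;\alpha'_F)\le\alpha_R(k-k').$$

So $k'$ also solves the relaxed problem at $\alpha_F$, contrary to the tie-breaking rule. $\square$

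**Proof of Lemma 3.** Let $p$ be the last observed period, with $p=N$ under full information. For periods $i$ and $j$, put $t=i-\min\{i,j,p\}$ and $t'=j-\min\{i,j,p\}$. The forecasts satisfy

$$\operatorname{Cov}(\hat X_i,\hat X_j)=\phi_\Xi^{t+t'},\qquad\operatorname{Cov}(\hat X_i,\hat Y_j)=\rho\,\phi_\Xi^{t}\phi_\Theta^{t'},\qquad\operatorname{Cov}(\hat Y_i,\hat Y_j)=\phi_\Theta^{t+t'}.$$

The required inequalities hold entry by entry. Multiply them by $a_ia_j\ge0$ and sum. $\square$

For the next two proofs, define $B_k^*(z)=B_k(m-k\mu+\sigma(k)z)$, and define $C_k^*$ likewise. In the setting of Proposition 4, Lemma 1 shows that both are continuous and strictly decreasing in $z$.

**Lemma 4.** *In the setting of Proposition 4, for all $z$ and all $k<k'$, the difference $B^*_{k'}(z)-B^*_k(z)$ is strictly positive if $\phi_\Theta>\phi_\Xi$ and strictly negative if $\phi_\Theta<\phi_\Xi$.*

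**Proof of Lemma 4.** Let $\epsilon=\min\{c_0,s\}$. Obtain $\kappa^\epsilon$ from (1) by lowering the start-up cost in period 2 to $s-\epsilon$. This cost is still submodular. Denote the corresponding benefit by $B_k^{*\epsilon}$, and let $A=\{n:Z_n(k)>z\}$.

Under either commitment cost, the following successive changes to a policy $S$ keep it adapted and do not reduce its payoff.

1. Add $A$ to $S$. Each added period earns $v$ and costs at most $c_0+s$.
2. If $1\notin A$, remove period 1. This saves $c_0+s$ and adds at most one start.
3. If $1,2\notin A$, remove period 2. This saves at least $c_0+s-\epsilon\ge s$ and adds at most one start.

After these changes, a start occurs in period 2 exactly when $1\notin A$ and $2\in A$. Therefore,

$$B_k^*(z)=B_k^{*\epsilon}(z)-\epsilon\,P\big(Z_1(k)\le z<Z_2(k)\big).$$

By Lemmas 2 and 3 and the first paragraph of the proof of Proposition 3, the first term moves weakly in the claimed direction.

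The probability in the second term is strictly decreasing in the correlation of $Z_1$ and $Z_2$, because its derivative is minus the bivariate normal density at $(z,z)$. That correlation equals $(1-w)\phi_\Xi+w\phi_\Theta$, where

$$\frac w{1-w}=\frac{b(b+\rho)}{1+\rho b},\qquad b=\frac{k\sigma_\Theta}{\sigma_\Xi}.$$

Since $w$ is strictly increasing in $k$, the second term moves strictly in the claimed direction. $\square$

**Proof of Proposition 4.** Sufficiency in part (i) follows from Lemma 3 and Proposition 3 with $\omega=0$. Necessity follows from part (ii), which we now prove.

Set $\bar\alpha_I=rN/2$, so that $B_t^*(0)+C_t^*(0)=\bar\alpha_I$ for every wind capacity $t$. By Lemma 4, we can choose

$$B^*_{k/2}(0)<\alpha_F<B_0^*(0).$$

Strict monotonicity of $B^*$ and $C^*$ in $z$ implies (4).

With no wind, $B_0^*(0)>\alpha_F$ and $C_0^*(0)<\bar\alpha_I-\alpha_F$. Hence $K_1(0)<m<K_2(0)$. Taking $\alpha_F$ close to $B_0^*(0)$ makes $K_1(0)$ close to $m$, and thus positive. Since $V$ is Lipschitz, $k_R^*=0$ when $\alpha_R$ is large. The firm then owns both conventional sources.

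For $t\ge k/2$, both inequalities are reversed, so $W(t)<0$. The relaxed solution has $k_F=0$ and $k_I=m-t\mu$, and

$$V(t)=rN\Big(\frac{m-t\mu}2+\frac{\sigma(t)}{\sqrt{2\pi}}\Big).$$

This function is strictly convex. Its derivative is negative because $\dot\sigma<\sigma_\Theta\le\mu$. At the subsidized cost $\alpha_R'=-V'(k)>0$, the unique optimal wind capacity in the relaxed problem is therefore $k$. As $m-k\mu>0$, this portfolio is feasible, and it has no flexible capacity. $\square$

**Proof of Corollary 1.** Raising $y_n$ to $\min\{k_F,(L_n-k_I)^+\}$ earns $v$ per unit and costs at most $c_0+s<v$. Under optimal commitment, load is therefore lost exactly when $L_n>K_2$. The expected number of such periods is $N\,P(Z_1>z_2)$, where $z_2$ solves $B^*_{k_R^*}(z_2)=\alpha_F$. By Lemma 4, $z_2$ is strictly increasing in $k_R^*$ if $\phi_\Theta>\phi_\Xi$, and strictly decreasing if $\phi_\Theta<\phi_\Xi$. $\square$

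**Proof of Proposition 5.** Put $\bar c=c_F+c_0+s/N$. We have $\kappa(S)\ge(c_0+s/N)|S|$, with equality only if $S$ is empty or contains every period. Together with (4), this implies $\bar c<r$ and $\bar C=N\bar c$. For any sets $S$ and $A$,

$$\kappa(S)+c_F|S\cap A|+r|A\setminus S|-\bar c|A|=\big[\kappa(S)-(c_0+\tfrac sN)|S|\big]+(c_0+\tfrac sN)|S\setminus A|+(r-\bar c)|A\setminus S|.$$

The right-hand side is nonnegative. It is at least some fixed $\epsilon>0$ unless $A$ is empty or contains every period.

Let $A(t)=\{n:\Theta_n<t\}$, $c(t)=C[A(t)]$ and $b(t)=B[A(t)]$. The identity above yields

$$\int_0^1c\ \ge\ \bar c\int_0^1E|A(t)|\,dt+\epsilon\,E\operatorname{osc}(\Theta).$$

Since $E\operatorname{osc}(\Theta)>0$ and $b+c=rE|A(t)|$, it follows that

$$\frac1{\bar C}\int_0^1c\ >\ \frac1N\int_0^1E|A(t)|\,dt\ >\ \frac1{rN-\bar C}\int_0^1b.$$

The increasing functions $c/\bar C$ and $b/(rN-\bar C)$ agree almost everywhere with the distribution functions of two random variables $T_1,T_2\in[0,1]$. Take these to be independent of $\Xi$. The last display says that $ET_1<ET_2$.

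Conditioning on $\Xi$ gives

$$C_k(x)=\bar C\,P(\Xi-kT_1>x),\qquad B_k(x)=(rN-\bar C)\,P(\Xi-kT_2>x).$$

Thus $K_i(k)$ is a quantile of $\Xi-kT_i$ at a fixed level. By the implicit function theorem, it is continuously differentiable near zero, with $K_i'(0)=-ET_i$. Hence $W'(0)=ET_1-ET_2<0$. $\square$

**Proof of Proposition 6.** Write $\gamma=\gamma(k)$. Given $L_n(k)=x$, availability is normal with mean and standard deviation

$$\bar\theta(x)=\mu-\gamma\sigma_\Theta\frac{x-m+k\mu}{\sigma(k)},\qquad\varsigma=\sigma_\Theta\sqrt{1-\gamma^2}.$$

The hypothesis allows us to choose $\theta_1>\theta_2$ with

$$\theta_1<\bar\theta(K_1)-\varsigma\,e(1+\bar\kappa/c_F),\qquad\theta_2>\bar\theta(K_2)+\varsigma\,e\big(v/(v-\bar\kappa)\big).$$

Apply Lemma 1 to $A=\{n:L_n(k)>x\}$ and $A'=\{n:L_n(k+\delta)>x-\delta\theta\}$. If $f$ is the density of $L_1(k)$, dominated convergence gives

$$p^\pm=N\delta f(x)\,E\big[(\pm(\theta-\Theta_1))^+\,\big|\,L_1(k)=x\big]+o(\delta).$$

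For $(x,\theta)=(K_1,\theta_1)$, the definition of $e$ implies $(c_F+\bar\kappa)p^+<c_Fp^-$ when $\delta$ is small. Since $C_k$ is continuous, we obtain

$$C_{k+\delta}(K_1-\delta\theta_1)<C_k(K_1)=\bar\alpha_I-\alpha_F.$$

Thus $K_1(k+\delta)\le K_1(k)-\delta\theta_1$.

For $(x,\theta)=(K_2,\theta_2)$, we similarly have $(v-\bar\kappa)p^+>vp^-$. Hence $B_{k+\delta}(K_2-\delta\theta_2)>\alpha_F$, and $K_2(k+\delta)\ge K_2(k)-\delta\theta_2$. Subtracting gives $W(k+\delta)\ge W(k)+\delta(\theta_1-\theta_2)>W(k)$. $\square$
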